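\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Depth separation beyond special distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
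\maketitle

\begin{abstract}
Separations between neural networks with one and two hidden layers have so far been proved under particular input distributions, most often radial or of product form. We determine all the distributions under which such a separation exists. For data in the unit ball of $\R^d$ and networks with polynomially bounded weights, a second hidden layer gives a super-polynomial saving if and only if, at some inverse-polynomial radius, super-polynomially many balls are needed to cover the bulk of the data. We assume no symmetry, independence or density. The criterion is quantitative. If $M$ balls are not enough, a two-hidden-layer network of polynomial size requires shallow networks of total weight $\sqrt M$, up to polynomial factors. If they are enough, this weight suffices for every function that varies slowly at their scale.

We draw two further consequences. For every rate of oscillation, including the constant one, we characterize the domains which contain a set on which depth can be separated. We also prove an all-or-nothing law for ordinary ReLU networks of fixed depth: under any sequence of distributions, either all of them can be made shallow at a polynomial cost, or this fails for most networks with independent Gaussian weights.
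\end{abstract}

\noindent\textbf{Keywords:} Neural networks, Depth separation, Intrinsic dimension

\section{Introduction}

Whether depth is useful for a learning problem depends on the function to be learned and on the distribution of its inputs. The second is rarely known, and it is not expected to be simple. Images and sounds are discretized, their coordinates are strongly dependent, and they occupy a very small part of the ambient space. An explanation of the benefits of depth should therefore assume as little as possible about the data.

Approximation theory offers such an explanation in the form of depth separation theorems, which exhibit a small network with two hidden layers that no small network with one hidden layer can approximate. In these theorems the distribution is part of the construction. \citet{eldan2016power} use a radial density whose square root is band-limited, and \citet{daniely2017depth} uses a product of two spheres. \citet{venturi2022depth} remove the radial structure of the target by introducing piece-wise oscillatory functions, and work under a band-limited product density. They point to the choice of the measure and of the domain as a main source of gaps between upper and lower bounds, and ask whether heavy tails are needed. Several other distributions have been treated since, each through its own structure. The general question has remained open: \emph{for which data does depth help?}

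In this work we answer this question when the cost of a network accounts for both its number of units and the magnitude of its weights, as in the notions of efficient approximation of \citet{venturi2022depth}. The only relevant feature of the data turns out to be the number of small balls needed to cover it. We prove the following results.
\begin{itemize}
\item In section \ref{sec:main} we show that, under \emph{every} distribution, there is a small two-hidden-layer network on which shallow networks do no better than a lookup table. With total weight about $\sqrt M$, their squared error is at least the mass that $M$ small balls must leave uncovered (Theorem \ref{thm:lb}). A matching upper bound holds for all Lipschitz functions (Theorem \ref{thm:ub}).
\item In section \ref{sec:char} we deduce a necessary and sufficient condition on a sequence of distributions for depth separation (Theorem \ref{thm:measures}). In particular, whenever some bounded $\poly(d)$-Lipschitz function is hard for shallow networks, so is some two-hidden-layer network of polynomial size. We give a similar characterization of domains, for each rate of oscillation (Theorem \ref{thm:domains}).
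\item In section \ref{sec:relu} we show that the target need not be designed either. Under every distribution with large covering numbers, a wide ReLU network with Gaussian weights and at least two hidden layers is hard to approximate at inverse-polynomial accuracy (Theorem \ref{thm:relu}). This gives the all-or-nothing law (Corollary \ref{cor:law}).
\end{itemize}
Our lower bounds concern the total weight of the shallow network, and not its width alone. Remark \ref{rem:weights} explains why a restriction of this kind is to be expected in a statement about all distributions.

\subsection{Related works}

On the Boolean cube, separations with bounded weights go back to \citet{hajnal1993threshold} and \citet{martens2013representational}. For real inputs, besides the works above, \citet{safran2025depth} answered a question of \citet{safran2019depth} by separating depths with an $O(1)$-Lipschitz target, under a distribution built from a packing of the ball and a Boolean cube. \citet{bortolotto2026depth} treat the Gaussian measure. Like the one of Daniely, these results bound the weights of the shallow network, and \citet{parkinson2024depth} study separation directly in terms of such norms. Lower bounds with no restriction on the weights were given by \citet{eldan2016power} and \citet{venturi2022depth}, and recently by \citet{safran2026every} on a union of distant cubes and by \citet{zhu2027depth} for certain compactly supported product measures.

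The last of these works also finds the smallest radius at which a product measure can support a separation, extending the analysis of the cube by \citet{hsu2021approximation}. It is the closest in aim to ours, but it relies on the independence of the coordinates. We know of no earlier depth separation that applies to arbitrary distributions. In the other direction, networks are known to adapt to data of low dimension \citep{shaham2018provable,nakada2020adaptive}. Those constructions use several hidden layers, while we need a single one and a polynomial dependence on the covering number.

Our proofs combine several known ideas. Bounding the correlation of the target with each unit is the discriminator method of \citet{hajnal1993threshold}. \citet{kurkova2017probabilistic} use it to show that uniformly random labels on a large finite set need shallow networks of large norm; such labels are out of reach for small deep networks too. Replacing a random function by one with limited independence, in a union bound over a small class, is an idea from pseudorandomness \citep{trevisan2000extracting}. Approximate independence of the outputs of random networks of large depth was used by \citet{das2019learnability} and \citet{agarwal2021deep} to prove hardness of learning. We obtain the independence we need from two hidden layers, the first of which consists of random Fourier features \citep{rahimi2007random}. The upper bound combines a random projection with the classical construction of local units in the Fourier algebra \citep[section 2.6]{rudin1962fourier} and the sampling argument of \citet{barron1993universal}. Finally, \citet{daniely2023most} show that random networks of fixed depth are close to polynomials of bounded degree at any fixed accuracy, under every distribution on the sphere. Section \ref{sec:relu} concerns the complementary regime of vanishing error.

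\section{Preliminaries}

\subsection{Neural networks}

Inputs lie in the closed Euclidean unit ball $\BB\subset\R^d$, with $d\ge2$. A network with $L$ hidden layers and activation $\sigma$ is a function
$$
f=T_{L+1}\circ\sigma\circ T_L\circ\cdots\circ\sigma\circ T_1 ,
$$
where the $T_k$ are affine maps and $\sigma$ acts on each coordinate. The maps $T_1,\dots,T_L$ are real, and $T_{L+1}$ takes values in $\C$. Complex outputs are only a convenience: if $f$ is hard to approximate, so is its real or its imaginary part. The network is \emph{shallow} if $L=1$. We write $\size(f)$ for the number of hidden units plus the largest modulus of a weight or bias.

Our lower bounds apply to a larger class. A \emph{ridge sum} is a function $g(x)=\sum_{j=1}^N\rho_j(a_j^Tx)$ on $\BB$, where the $a_j$ are unit vectors and the profiles $\rho_j:[-1,1]\to\C$ are left-continuous. Following \citet{barron1992neural}, we measure its total weight by the \emph{variation}
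$$
V(g)=\inf\sum_{j=1}^N\big(|\rho_j(-1)|+\mathrm{TV}(\rho_j)\big),
$$
where $\mathrm{TV}$ is the total variation and the infimum runs over all representations of $g$. For sigmoid or threshold units, $V(g)$ is at most twice the $\ell^1$ norm of the output layer, whatever the inner weights are. For a Lipschitz activation $\sigma$, each unit contributes at most $C\sqrt d\,\size(g)^2$, so that
\begin{equation}\label{eq:Vsize}
V(g)\le C\sqrt d\,\size(g)^3 .
\end{equation}
A \emph{Fourier network} is a ridge sum of the form $\sum_jb_je^{i\xi_j^Tx}$.

\subsection{Approximation rates and covering numbers}

We measure errors either in the norm $\norm{\cdot}_\mu$ of $L^2(\mu)$, for a Borel probability measure $\mu$ on $\BB$, or uniformly on a subset of $\BB$. We borrow the following terms from \citet{venturi2022depth}.

\begin{definition}
A sequence $\{f_d\}_{d\ge2}$ is \emph{fixed-threshold approximable} if for every $\epsilon>0$ there is $\beta$ such that each $f_d$ is within $\epsilon$ of a shallow network of size at most $d^\beta$. It is \emph{universally approximable} if size $(d/\epsilon)^\beta$ suffices, with $\beta$ independent of $\epsilon\in(0,1/2]$.
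\end{definition}

Let $B(x,\delta)$ be the closed Euclidean ball of center $x$ and radius $\delta$. The data will enter our bounds through the \emph{uncovered mass}
$$
\UU_\mu(M,\delta)=\min\Big\{1-\mu\Big(\bigcup_{c\in Z}B(c,\delta)\Big)\;:\;Z\subset\BB,\ |Z|\le M\Big\}.
$$
The minimum is attained because the covered mass is upper semicontinuous in the centers. We let $Q_\mu(\delta,\eta)$ be the least integer $M\ge1$ with $\UU_\mu(M,\delta)\le\eta$. For $K\subseteq\BB$, we let $\NN(K,\delta)$ be the least number of balls of radius $\delta$ centered in $K$ that cover $K$. For $\delta\le1$, a subset of $\BB$ with pairwise distances larger than $\delta$ has at most $(3/\delta)^d$ points. Hence
\begin{equation}\label{eq:volume}
\UU_\mu(M,\delta)>0\quad\Longrightarrow\quad\log M\le d\log(3/\delta).
\end{equation}

\subsection{Activation assumptions}

Unless we say otherwise, networks use a fixed activation $\sigma$ with the following property. It is a variant of the assumption of \citet{eldan2016power}, and it holds for the ReLU and for the sigmoid.

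\begin{assumption}\label{ass}
The function $\sigma$ is Lipschitz. Moreover there is a constant $C_\sigma$ such that, for all $\lambda,R\ge1$ and $\epsilon\in(0,1/2]$, every $\lambda$-Lipschitz function $[-R,R]\to[-1,1]$ is uniformly within $\epsilon$ of a real shallow network of size at most $(\lambda R/\epsilon)^{C_\sigma}$.
\end{assumption}

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $t_+=\max(t,0)$, and $\langle f,g\rangle=\int f\bar g\,d\mu$. Logarithms are natural and Lipschitz constants are Euclidean. The letters $c,C$ denote positive constants which depend at most on $\sigma$ and may change from line to line. A subscript $L$ indicates a dependence on the depth.

\section{Shallow networks against lookup tables}\label{sec:main}

A Lipschitz function can always be approximated by storing its values at $M$ points. The result is accurate near these points and carries no information elsewhere. In this section we show that shallow networks can imitate this scheme, and that they cannot improve on it even when the target is a small network with two hidden layers.

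\begin{theorem}[Informal]
Let $\mu$ be any probability measure on $\BB$. The following statements hold up to an additive error $\epsilon$, and up to factors $\poly(d,\delta^{-1},\epsilon^{-1})$ in the variation.
\begin{enumerate}
\item[(i)] Some two-hidden-layer network of size $\poly(d,\delta^{-1},\epsilon^{-1})$, bounded by one, is at squared distance at least $\UU_\mu(M,\delta)$ from all ridge sums of variation $\sqrt M$.
\item[(ii)] Every function bounded by one which varies slowly at scale $\delta$ is at squared distance at most $\UU_\mu(M,\delta)$ from a ridge sum of variation $\sqrt M$.
\end{enumerate}
\end{theorem}

\subsection{The lower bound}

Fix $M\ge4$, $\delta\in(0,1]$ and $v\ge8d$; on a first reading one can take $v=8d$. Set
\begin{equation}\label{eq:params}
p=2\lceil v\log M\rceil,\qquad n=\lceil2p^2\log M\rceil,\qquad r=2\sqrt{\log M},\qquad\omega=\frac{\sqrt{8\log(4p)}}{\delta}.
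\end{equation}
Our target is the oscillatory two-hidden-layer network
\begin{equation}\label{eq:target}
f(x)=\exp\Big(\frac{ir}{\sqrt n}\sum_{j=1}^n\big(w_j\cos(\omega\,u_j^Tx)+w_j'\sin(\omega\,u_j^Tx)\big)\Big),
\end{equation}
where $u_j\in\R^d$ and $w_j,w_j'\in\R$ are independent standard Gaussians.

\begin{theorem}\label{thm:lb}
Let $\mu$ be any probability measure on $\BB$. With probability at least $1-M^{-v}$, every ridge sum $g$ satisfies
\begin{equation}\label{eq:lb}
\norm{f-g}_\mu^2\ \ge\ \UU_\mu(M,\delta)-18\,V(g)\sqrt{\frac pM}.
\end{equation}
\end{theorem}

The trigonometric activations can be replaced by $\sigma$ at a polynomial cost.

\begin{lemma}\label{lem:realize}
With probability at least $1-1/M$, the function $f$ has Lipschitz constant at most $(v\log M)^C/\delta$, and for every $\epsilon\in(0,1/2]$ there is a two-hidden-layer network $\tilde f$ with activation $\sigma$ such that, on $\BB$,
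$$
|\tilde f|\le1,\qquad|\tilde f-f|\le\epsilon,\qquad\size(\tilde f)\le\Big(\frac{v\log M}{\delta\epsilon}\Big)^C .
$$
\end{lemma}

For $v=8d$, \eqref{eq:volume} shows that this size is polynomial in $d/(\delta\epsilon)$ whenever \eqref{eq:lb} is non-trivial. The variation required of $g$, on the other hand, can be exponential in $d$.

Let us describe the proof, which is given in appendix \ref{app:lb}. A general measure comes with no harmonic analysis, so we use the randomness of the target instead. Call a point \emph{light} if the ball of radius $\delta/2$ around it has mass at most $1/M$. The set $A$ of light points has mass at least $\UU_\mu(M,\delta)$. Since ridge sums are mixtures of indicators of half-spaces, it is enough to show that $\int_{A\cap H}f\,d\mu$ is about $M^{-1/2}$ for all half-spaces $H$ at once.

The $p$-th moment of this integral is an average of terms $\E\prod_{l\le p}f(x_l)^{\pm1}$. The first layer sends distant points to nearly orthogonal features, and the second layer turns this into near-independence: each $x_l$ which is far from all the others contributes a factor $M^{-1/2}$. Light points are rarely close to each other, so the remaining $x_l$ contribute about the same factor on average. There are effectively only $M^{O(d)}$ half-spaces, and a moment of order $d\log M$ pays for a union bound over them. This is why a network of size polynomial in $\log M$ can stand in for $M$ independent random labels.

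\begin{remark}[Other dictionaries]\label{rem:dict}
Say that a class $\mathcal D$ of functions bounded by one has \emph{exponent} $v$ if, for every $t\in(0,1/2]$, it has a $t$-dense subset in $L^1(\mu)$ with at most $t^{-v}$ elements. Our proof gives \eqref{eq:lb} for all $g=\sum_jb_j\chi_j$ with $\chi_j\in\mathcal D$, with $\sum_j|b_j|$ in place of $V(g)$. This covers Fourier networks with frequencies $|\xi_j|\le R$, for which $v=O(d\log(2+R))$. It also covers ensembles of classifiers from any class of polynomial VC dimension.
\end{remark}

\begin{remark}[One target for many distributions]
Given $M$, $\delta$ and $v$, the law of $f$ does not depend on $\mu$. By a union bound, a single network satisfies \eqref{eq:lb} for any $2^v$ measures fixed in advance, for instance for all generative models that can be described with $v$ bits.
\end{remark}

\begin{remark}[Tails]
If $\mu$ is a measure on $\R^d$ with half of its mass in a ball of radius $\poly(d)$, we can condition on this ball and rescale. The squared error under $\mu$ is at least half of the conditional one. The tails of $\mu$ therefore play no role in the lower bound.
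\end{remark}

\begin{remark}[Weights]\label{rem:weights}
Unlike the bounds of \citet{eldan2016power} and \citet{venturi2022depth}, Theorem \ref{thm:lb} says nothing about narrow networks with enormous weights. For general profiles this is unavoidable, because on a finite set every function is a single ridge function. For the ReLU, removing the restriction for all $\mu$ would give super-polynomial lower bounds for linear combinations of ReLUs with arbitrary real weights on the Boolean cube. To our knowledge these are available only for targets of far higher complexity \citep{williams2018limits}.
\end{remark}

\subsection{The upper bound}

We now show that a lookup table with $M$ entries can be written as a shallow network of total weight about $\sqrt M$. We place no condition on the positions of the $M$ points.

\begin{theorem}\label{thm:ub}
Let $K\subseteq\BB$, and let $f:K\to\C$ be $\lambda$-Lipschitz with $\lambda\ge1$ and $|f|\le1$. Let $\epsilon\in(0,1/2]$ and $0<\delta\le\epsilon/(48\lambda)$. Given $c_1,\dots,c_M\in K$, set
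$$
E=K\setminus\bigcup_{i=1}^MB(c_i,\delta),\qquad W=\sqrt M\,(M/\epsilon)^{C\lambda\delta/\epsilon}.
$$
Then there is a Fourier network $g(x)=\sum_jb_je^{i\xi_j^Tx}$ such that
\begin{equation}\label{eq:ub}
|f(x)-g(x)|\le\epsilon+\one_E(x)\qquad\text{for all }x\in K,
\end{equation}
with $\sum_j|b_j|\le W$, $|\xi_j|\le4W\sqrt d/(\delta\epsilon)$ and $V(g)\le6W\sqrt d/\delta$. Moreover, \eqref{eq:ub} holds with $2\epsilon$ in place of $\epsilon$ for a shallow network with activation $\sigma$ and size at most $(Md/\delta)^C$.
\end{theorem}

For $K=\BB$ and optimal centers, \eqref{eq:ub} gives $\norm{f-g}_\mu\le\epsilon+\UU_\mu(M,\delta)^{1/2}$, which is the counterpart of \eqref{eq:lb}. If $\delta$ is smaller than $\epsilon/\lambda$ by a factor $\log(M/\epsilon)$, then $W=O(\sqrt M)$. If $\delta$ is comparable to $\epsilon/\lambda$, then $W$ is still polynomial in $M/\epsilon$. In neither case does $W$ depend on $d$.

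To prove the theorem we project the data at random to dimension $O(\log(M/\epsilon))$. There we take the nearest-neighbor rule, restrict it to a neighborhood of the centers, and average it over a small ball. By the Cauchy--Schwarz inequality, the Fourier transform of the result has $L^1$ norm at most the square root of a ratio of volumes, and this ratio is about $M$. The details are in appendix \ref{app:ub}.

\begin{example}[The exponent $1/2$ is exact]
Fix $d$, and let $\mu(B(x,\delta))=\Theta(\delta^k)$ uniformly over $\delta\le1$ and $x$ in the support, for some real $k>0$. Consider Fourier networks whose frequencies are bounded by a large fixed power of $\lambda$. As $\lambda\to\infty$, the total weight $\sum_j|b_j|$ needed to approximate all $\lambda$-Lipschitz functions bounded by one to accuracy $1/4$ is
$$
\lambda^{k/2+o(1)} .
$$
The upper bound is Theorem \ref{thm:ub} with $\delta=1/(\lambda\log\lambda)$. The lower bound is Remark \ref{rem:dict} with $v=O(\log\lambda)$, $\delta=(\log\lambda)^C/\lambda$ and $M=\Theta(\delta^{-k})$. It is attained by the network \eqref{eq:target}, which has only $(\log\lambda)^{O(1)}$ units.
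\end{example}

\section{The data for which depth helps}\label{sec:char}

Together, the two bounds decide when a depth separation exists. The proofs for this section are in appendix \ref{app:char}.

\begin{theorem}\label{thm:measures}
For any sequence of probability measures $\mu_d$ on the unit balls of $\R^d$, the following are equivalent.
\begin{enumerate}
\item[(i)] There are $a,\eta>0$ such that $Q_{\mu_d}(d^{-a},\eta)$ is not bounded by any polynomial in $d$.
\item[(ii)] Some sequence of two-hidden-layer networks of size $\poly(d)$, bounded by one on $\BB$, is not fixed-threshold approximable in $L^2(\mu_d)$.
\item[(iii)] Some sequence of $\poly(d)$-Lipschitz functions, bounded by one on $\BB$, is not fixed-threshold approximable in $L^2(\mu_d)$.
\end{enumerate}
\end{theorem}

Statement (iii) allows functions of arbitrary computational complexity, including networks of any fixed depth and polynomial size. Thus, if shallow networks suffer from the curse of dimensionality under $\mu_d$ at all, they already do on small networks with one more layer.

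\subsection{A prescribed rate of oscillation}

\citet{venturi2022depth} show that deep networks with $O(1)$ weights in the $\ell^1$ norm are fixed-threshold approximable, and ask whether this extends to efficiently computable $O(1)$-Lipschitz functions. \citet{safran2025depth} give a counterexample on a subset of the unit ball. The next result identifies the domains which contain a counterexample, for every rate of oscillation. As in their work, the Lipschitz constant is measured on the set where the approximation takes place.

\begin{theorem}\label{thm:domains}
Let $K_d\subseteq\BB$ be non-empty and let $1\le\lambda_d\le\poly(d)$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every fixed $\delta>0$ it holds that $\NN(K_d,\delta/\lambda_d)\le\poly(d)$.
\item[(ii)] For all subsets $Z_d\subseteq K_d$, every sequence of $O(\lambda_d)$-Lipschitz functions $f_d:Z_d\to\C$ bounded by one is fixed-threshold approximable, uniformly on $Z_d$.
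\item[(iii)] Statement (ii) holds for those $f_d$ which are restrictions of two-hidden-layer networks of size $\poly(d)$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:domains} is exact in the rate of oscillation because it ranges over subsets. For a single measure, Theorems \ref{thm:lb} and \ref{thm:ub} locate the critical Lipschitz constant only up to polynomial factors in $d$.

\subsection{Some cases of interest}

\begin{example}[Digital data]
Let $\mu$ be any distribution of images with $d$ pixels and $256$ grey levels, rescaled to lie in $\BB$. Suppose that no image has probability larger than $2^{-H}$, with $H\ge3$. A ball of radius $c/\sqrt d$ contains at most one image, so $\UU_\mu(2^{H-1},c/\sqrt d)\ge1/2$. Hence some two-hidden-layer network of size $\poly(d)$ is at distance at least $1/4$ from every ridge sum of variation $2^{H/2}/\poly(d)$. The dependence between the pixels is irrelevant.
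\end{example}

\begin{example}[Intrinsic dimension]
Suppose that some $1$-Lipschitz map to $\R^k$ sends $\mu_d$ to a measure with density at most $D^k$, where $1\le D\le\poly(d)$. Then balls of radius $1/(2Dd)$ have mass at most $d^{-k}$, and variation $d^{k/2}/\poly(d)$ is needed. So depth helps as soon as $k\to\infty$, however slowly. Conversely, suppose that $\mu_d$ is carried by $\poly(d)$ images of $[0,1]^k$ under $\poly(d)$-Lipschitz maps, with $k$ bounded. Then condition (i) of Theorem \ref{thm:measures} fails, and one hidden layer is enough.
\end{example}

\begin{example}[Constant oscillation]
Take $\lambda_d=1$. The proof of Theorem \ref{thm:domains} gives an exponential separation, with an $O(1)$-Lipschitz target and at constant accuracy, on \emph{every} set of $e^{\Omega(d)}$ points of $\BB$ at mutual distance $\Omega(1)$. \citet{safran2025depth} obtained such a separation on one specially constructed set. In contrast, Maurey's sampling argument shows that the $\ell^1$ unit ball has $\NN(K_d,\delta)\le(2d+1)^{\lceil\delta^{-2}\rceil}$. On this domain all bounded $O(1)$-Lipschitz functions are fixed-threshold approximable, whether or not they can be computed efficiently.
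\end{example}

\section{ReLU networks with Gaussian weights}\label{sec:relu}

The target \eqref{eq:target} oscillates by design. We now turn to networks as they are commonly initialized. Fix $L\ge2$ and a width $n$. Let $h^{(0)}(x)=x$ and, for $\ell=1,\dots,L$,
\begin{equation}\label{eq:relu}
z^{(\ell)}(x)=W^{(\ell)}h^{(\ell-1)}(x)+b^{(\ell)}\in\R^n,\qquad h^{(\ell)}(x)=\sqrt{2/n}\,\big(z^{(\ell)}(x)\big)_+ .
\end{equation}
The output is $F(x)=a^Th^{(L)}(x)$, and all the entries of $W^{(\ell)}$, $b^{(\ell)}$ and $a$ are independent standard Gaussians. In this section $p=2\lceil8d\log M\rceil$.

The first step concerns the function $\exp(irz_1^{(L)})$. For $L=2$ it has the form $\exp(i\,w^T(Ux+b)_+)$, up to a constant phase. This is the piece-wise oscillatory function with a general first layer, to which \citet{venturi2022depth} expected their lower bound to extend. We obtain such an extension for Gaussian weights, in terms of variation, under every distribution.

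\begin{proposition}\label{prop:piecewise}
Let $\mu$ be any probability measure on $\BB$, $M\ge4$ and $\delta\in(0,1]$. Suppose that
\begin{equation}\label{eq:nr}
n\ge C_L\,p^2\delta^{-1}\log M\qquad\text{and}\qquad r\ge C_L\,p^2\delta^{-3/2}\sqrt{\log M}.
\end{equation}
Then, with probability at least $1-M^{-8d}$, the function $f=\exp(irz_1^{(L)})$ satisfies \eqref{eq:lb} for all ridge sums $g$.
\end{proposition}

Because of its kink, a ReLU unit $z_+$ has correlation of order $r^{-2}$ with $\cos(rz)$. Ridge sums of moderate variation have a much smaller correlation with it. Summing over the last hidden layer leads to the following bound, in which the accuracy does not degrade as the width grows.

\begin{theorem}\label{thm:relu}
Let $\mu$ be any probability measure on $\BB$. Let $M\ge4$ and $\delta,\eta,\zeta\in(0,1]$ with $\UU_\mu(M,\delta)\ge\eta$, and set
$$
P=\Big(\frac{d\log M}{\delta\eta\zeta}\Big)^{C_L}.
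$$
If $n\ge P$ and $M\ge P^2$, then with probability at least $1-\zeta$ every ridge sum $g$ with $V(g)\le\sqrt M/P$ satisfies $\norm{F-g}_\mu\ge1/P$.
\end{theorem}

This settles the case of universal approximation, where the size must be polynomial in the accuracy as well.

\begin{corollary}[All or nothing]\label{cor:law}
Fix $L\ge2$. For any sequence of probability measures $\mu_d$ on the unit balls of $\R^d$, the following are equivalent. In each statement the exponent is uniform over all the other parameters, and $\delta,\epsilon\in(0,1/2]$.
\begin{enumerate}
\item[(i)] There is $\alpha$ such that $Q_{\mu_d}(\delta,\delta)\le(d/\delta)^\alpha$.
\item[(ii)] There is $\beta$ such that every ReLU network $f$ with $L$ hidden layers is within $\epsilon$, in $L^2(\mu_d)$, of a shallow network of size at most $(d\,\size(f)/\epsilon)^\beta$.
\item[(iii)] There is $\beta$ such that, with probability at least $1/100$, the random network $F$ of width $n$ is within $\epsilon$, in $L^2(\mu_d)$, of a shallow network of size at most $(dn/\epsilon)^\beta$.
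\end{enumerate}
\end{corollary}

In other words, if shallow networks can efficiently simulate one percent of deep networks on the data, then they can simulate all of them, and the reason is that the data can be memorized. The proofs are in appendix \ref{app:relu}.

\appendix

\section{Proofs of the lower bound}\label{app:lb}

\subsection{Preliminary lemmas}

Fix $\mu$, $M\ge4$ and $\delta\in(0,1]$, and let
$$
A=\{x\in\BB\;:\;\mu(B(x,\delta/2))\le1/M\}
$$
be the set of light points. It is a Borel set, since $x\mapsto\mu(B(x,\delta/2))$ is upper semicontinuous.

\begin{lemma}\label{lem:light}
It holds that $\mu(A)\ge\UU_\mu(M,\delta)$.
\end{lemma}
\begin{proof}
Let $Z$ be a maximal subset of $\BB\setminus A$ with pairwise distances larger than $\delta$. The balls $B(c,\delta/2)$, $c\in Z$, are disjoint and have mass larger than $1/M$, so $|Z|<M$. By maximality the balls $B(c,\delta)$ cover $\BB\setminus A$.
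\end{proof}

Given points $x_1,\dots,x_q$, call an index $l$ \emph{isolated} if $|x_l-x_{l'}|>\delta/2$ for all $l'\ne l$. We denote the set of isolated indices by $I$. Let $p$ be even. We say that a jointly measurable random function $\psi:\BB\to\C$ with $|\psi|=1$ is \emph{$p$-decorrelated} if
\begin{equation}\label{eq:decor}
\Big|\E\prod_{l=1}^p\psi(x_l)^{s_l}\Big|\le M^{-|I|/2}\qquad\text{for all }x_1,\dots,x_p\in\BB\text{ and }s_1,\dots,s_p\in\{\pm1\}.
\end{equation}

\begin{lemma}\label{lem:moment}
If $\psi$ is $p$-decorrelated and $\chi$ is a fixed Borel function with $|\chi|\le1$, then
$$
\E\,|\langle\psi\one_A,\chi\rangle|^p\le\big(3\sqrt{p/M}\big)^p .
$$
\end{lemma}
\begin{proof}
We may assume $p\le M$, since the left-hand side is at most one. Expand the power as an integral over $A^p$. Since $\bar\psi=\psi^{-1}$, \eqref{eq:decor} gives
$$
\E\,|\langle\psi\one_A,\chi\rangle|^p\le\int_{A^p}M^{-|I|/2}\,d\mu^{\otimes p}=\sum_{J\subseteq\{1,\dots,p\}}M^{-(p-|J|)/2}\,\mu^{\otimes p}(X_J),
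$$
where $X_J\subseteq A^p$ is the set of tuples whose non-isolated indices are exactly those in $J$.

For a tuple in $X_J$, join two distinct indices $l,l'\in J$ when $|x_l-x_{l'}|\le\delta/2$. This graph has no isolated vertex. Color a spanning forest properly with two colors, and let $J_0$ be the smaller color class. Then $|J_0|\le|J|/2$, and every index of $J\setminus J_0$ has a neighbor in $J_0$.

Now fix $J_0$ and the points $x_l\in A$, $l\in J_0$. Each $x_l$ with $l\in J\setminus J_0$ must lie in a union of at most $p$ balls of mass at most $1/M$. There are at most $2^{|J|}$ choices of $J_0$, so $\mu^{\otimes p}(X_J)\le2^{|J|}(p/M)^{|J|/2}$. By the binomial theorem, the sum above is at most $(M^{-1/2}+2\sqrt{p/M})^p$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $\mathcal D$ have exponent $v\ge1$ in the sense of Remark \ref{rem:dict}, let $p=2\lceil v\log M\rceil$, and let $\psi$ be $p$-decorrelated. With probability at least $1-M^{-v}$,
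$$
\sup_{\chi\in\mathcal D}|\langle\psi\one_A,\chi\rangle|\le9\sqrt{p/M}.
$$
\end{lemma}
\begin{proof}
Take an $M^{-1/2}$-dense subset of $\mathcal D$ with at most $M^{v/2}$ elements. By Lemma \ref{lem:moment} and Markov's inequality, each of them satisfies $|\langle\psi\one_A,\chi\rangle|\le3e\sqrt{p/M}$, except with probability $e^{-p}\le M^{-2v}$. We take a union bound. Passing to all of $\mathcal D$ adds at most $M^{-1/2}\le\sqrt{p/(2M)}$, and $3e+2^{-1/2}<9$.
\end{proof}

\begin{lemma}\label{lem:halfspaces}
The indicators of open half-spaces have exponent $8d$ under every $\mu$. Moreover, for every $\phi\in L^1(\mu)$ and every ridge sum $g$ of finite variation,
$$
|\langle\phi,g\rangle|\le V(g)\,\sup_H|\langle\phi,\one_H\rangle| ,
$$
where $H$ ranges over the open half-spaces.
\end{lemma}
\begin{proof}
By \citet{haussler1995sphere}, a class of sets of VC dimension $k$ has a $t$-dense subset in $L^1(\mu)$ with at most $e(k+1)(2e/t)^k$ elements. Here $k=d+1$. For $t\le1/2$ we have $2e/t\le t^{-3.5}$ and $e(d+2)\le t^{-(d+2)}$. The first claim follows since $3.5(d+1)+d+2\le8d$ for $d\ge2$.

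A left-continuous profile of bounded variation can be written as $\rho(t)=\rho(-1)+\int\one\{t>s\}\,d\rho(s)$, where the measure $d\rho$ has total variation $\mathrm{TV}(\rho)$. On $\BB$, the constant $1$ is also the indicator of a half-space. The second claim follows from Fubini's theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}\label{app:lbproof}

We first show that $f$ is $p$-decorrelated. Fix points $x_l$ and signs $s_l$, and let
$$
S(u)=\sum_{l=1}^ps_le^{i\omega u^Tx_l}.
$$
The product $\prod_lf(x_l)^{s_l}$ has phase $rn^{-1/2}\sum_j(w_j\,\mathrm{Re}\,S(u_j)+w_j'\,\mathrm{Im}\,S(u_j))$. Integrating over $w_j$ and $w_j'$, we get
$$
\E\prod_{l=1}^pf(x_l)^{s_l}=\Big(\E\exp\Big(-\frac{r^2|S(u)|^2}{2n}\Big)\Big)^n ,
$$
where $u$ is a standard Gaussian vector. By \eqref{eq:params} we have $r^2|S|^2/(2n)\le r^2p^2/(2n)\le1$. Since $e^{-t}\le1-t/2$ on $[0,1]$, it follows that
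\begin{equation}\label{eq:char}
0\le\E\prod_{l=1}^pf(x_l)^{s_l}\le\exp\big(-r^2\,\E|S|^2/4\big).
\end{equation}
Write $S=S_I+S'$, where $S_I$ collects the isolated indices. If $l\in I$ and $l'\ne l$, then
$$
\E\,e^{i\omega u^T(x_l-x_{l'})}=e^{-\omega^2|x_l-x_{l'}|^2/2}\le e^{-\omega^2\delta^2/8}=\frac1{4p}.
$$
Dropping the non-negative term $\E|S'|^2$, we obtain
$$
\E|S|^2\ge\E|S_I|^2+2\,\mathrm{Re}\,\E\big[S_I\overline{S'}\big]\ge|I|-\frac{2p|I|}{4p}=\frac{|I|}2 .
$$
So the right-hand side of \eqref{eq:char} is at most $e^{-r^2|I|/8}=M^{-|I|/2}$, which is \eqref{eq:decor}.

By Lemmas \ref{lem:uniform} and \ref{lem:halfspaces}, with probability at least $1-M^{-v}$ every ridge sum satisfies $|\langle f\one_A,g\rangle|\le9V(g)\sqrt{p/M}$. As $|f|=1$,
$$
\norm{f-g}_\mu^2\ge\int_A|f-g|^2\,d\mu\ge\mu(A)-2\,|\langle f\one_A,g\rangle| .
$$
Lemma \ref{lem:light} now gives \eqref{eq:lb}. This last paragraph uses only that $f$ is $p$-decorrelated. Applying Lemma \ref{lem:uniform} to another class $\mathcal D$ proves Remark \ref{rem:dict}. \qed

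\subsection{Proof of Lemma \ref{lem:realize}}

With probability at least $1-1/M$, all the $n(d+2)$ Gaussian parameters have modulus at most $T=\sqrt{2\log(2n(d+2)M)}$. On this event $f=e^{i\theta}$, where
$$
\theta(x)=\frac Rn\sum_{j=1}^n\rho_j(u_j^Tx),\qquad R=2rT\sqrt n,\qquad\rho_j(t)=\frac{w_j\cos\omega t+w_j'\sin\omega t}{2T}.
$$
Each $\rho_j$ is $\omega$-Lipschitz and bounded by one, and $|u_j|\le T\sqrt d$. Hence $f$ has Lipschitz constant at most $R\omega T\sqrt d\le(v\log M)^C/\delta$.

Use Assumption \ref{ass} to approximate each $\rho_j$ within $\epsilon/(8R)$ on $[-T\sqrt d,T\sqrt d]$. This gives a real shallow network $\tilde\theta$ with $|\tilde\theta-\theta|\le\epsilon/8$ on $\BB$. Next approximate $\cos$ and $\sin$ within $\epsilon/8$ on $[-R-1,R+1]$, and compose with $\tilde\theta$. The result is a two-hidden-layer network within $\epsilon/2$ of $f$, and we divide it by $1+\epsilon/2$ to obtain $\tilde f$. Its number of units, weights and biases are bounded by a fixed polynomial in $n$, $d$, $R$, $T$, $\omega$ and $1/\epsilon$. \qed

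\section{Proof of the upper bound}\label{app:ub}

We prove Theorem \ref{thm:ub}. Let
$$
\varrho=\frac{\epsilon}{48\lambda}\ge\delta,\qquad m=\lceil4\log(16M/\epsilon)\rceil .
$$
We choose the constant in the definition of $W$ so that $\sqrt M\,e^{3m\delta/\varrho}\le W$.

\paragraph{A smoothed lookup table.}
Fix a matrix $\Pi\in\R^{m\times d}$. Let $Y\subset\R^m$ be the union of the balls of radius $\varrho+3\delta$ around the points $\Pi c_i$. For $y\in Y$, let $i(y)$ be the first index that minimizes $|y-\Pi c_i|$, and set $\Phi(y)=f(c_{i(y)})$. Set $\Phi=0$ outside $Y$. Let $\varphi$ be the probability density on $\R^m$ proportional to
$$
\min\{1,(\varrho+\delta-|z|)_+/\delta\},
$$
and define $G_\Pi=\Phi*\varphi$. Then $|G_\Pi|\le1$. If $\mathrm{vol}(t)$ is the volume of a ball of radius $t$ in $\R^m$, we have, for the Lebesgue measure,
$$
\norm\Phi_2\le\sqrt{M\,\mathrm{vol}(\varrho+3\delta)},\qquad\max\big(\norm\varphi_2,\ \delta\norm{\nabla\varphi}_2\big)\le\frac{\sqrt{\mathrm{vol}(\varrho+\delta)}}{\mathrm{vol}(\varrho)} .
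$$
The product of these two bounds is at most $\sqrt M(1+3\delta/\varrho)^m\le W$. By the Cauchy--Schwarz inequality and Plancherel's identity, $G_\Pi(y)=\int e^{i\kappa^Ty}\hat G_\Pi(\kappa)\,d\kappa$ for all $y$, with
\begin{equation}\label{eq:wiener}
\int|\hat G_\Pi|\le\norm\Phi_2\norm\varphi_2\le W,\qquad\int|\kappa|\,|\hat G_\Pi(\kappa)|\,d\kappa\le\norm\Phi_2\norm{\nabla\varphi}_2\le\frac W\delta .
\end{equation}

\paragraph{A random projection.}
Now let $\Pi$ have independent $N(0,1/m)$ entries, and fix $x\in K$. For a fixed vector $y$, the Chernoff bound for the $\chi^2$ distribution gives $|y|/2\le|\Pi y|\le2|y|$, except with probability $2e^{-m/4}$. Hence, except with probability $\epsilon/8$, these inequalities hold for all the vectors $y=x-c_i$. Suppose that they do.

Let $|z|\le\varrho+\delta$ and $y=\Pi x-z$. If $y\in Y$, then $|\Pi x-\Pi c_{i(y)}|\le2\varrho+4\delta\le6\varrho$. So $|x-c_{i(y)}|\le12\varrho$, and $|\Phi(y)-f(x)|\le\epsilon/4$. It follows that
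$$
|G_\Pi(\Pi x)-tf(x)|\le\epsilon/4,\qquad\text{where } t=(\one_Y*\varphi)(\Pi x)\in[0,1].
$$
If $x\notin E$, then $|\Pi x-\Pi c_i|\le2\delta$ for some $i$. In that case every such $y$ lies in $Y$, and $t=1$. On the exceptional event the error is at most $2$. Therefore $g_0(x)=\E\,G_\Pi(\Pi x)$ satisfies
$$
|f(x)-g_0(x)|\le\epsilon/2+\one_E(x)\qquad\text{for all }x\in K.
$$
Push the measure $\hat G_\Pi(\kappa)\,d\kappa$ forward by $\Pi^T$ and average over $\Pi$. This gives a complex measure $\nu$ on $\R^d$ with $g_0(x)=\int e^{i\xi^Tx}\,d\nu(\xi)$. The Frobenius norm of $\Pi$ has mean at most $\sqrt d$, so by \eqref{eq:wiener}
$$
\norm\nu\le W,\qquad\int|\xi|\,d|\nu|(\xi)\le W\sqrt d/\delta .
$$

\paragraph{Sampling.}
Let $\nu'$ be the restriction of $\nu$ to $|\xi|\le R=4W\sqrt d/(\delta\epsilon)$, and let $g_1(x)=\int e^{i\xi^Tx}d\nu'(\xi)$. Then $|g_1-g_0|\le\epsilon/4$. If $\nu'=0$ we take $g=0$. Otherwise write $d\nu'=e^{i\vartheta}d|\nu'|$, draw $\xi_1,\dots,\xi_N$ independently from $|\nu'|/\norm{\nu'}$, and let
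$$
g(x)=\frac{\norm{\nu'}}N\sum_{j=1}^Ne^{i\vartheta(\xi_j)}e^{i\xi_j^Tx}.
$$
The coefficients of $g$ have $\ell^1$ norm at most $W$, its mean is $g_1$, and both $g$ and $g_1$ are $WR$-Lipschitz. Take a net of $\BB$ of mesh $\epsilon/(16WR)$ with at most $(48WR/\epsilon)^d$ points, and let $N=\lceil CW^2d\,\epsilon^{-2}\log(WR/\epsilon)\rceil$. By Hoeffding's inequality, with probability at least $3/4$ we have $|g-g_1|\le\epsilon/8$ on the net, and hence $|g-g_1|\le\epsilon/4$ on $\BB$.

Moreover $V(g)\le\norm{\nu'}N^{-1}\sum_j(1+2|\xi_j|)$. The right-hand side has mean at most $3W\sqrt d/\delta$, so it is at most $6W\sqrt d/\delta$ with probability at least $1/2$. Some outcome has both properties, which proves the first claim.

For the second claim, use Assumption \ref{ass} to approximate $\cos$ and $\sin$ within $\epsilon/(2W)$ on $[-R,R]$, and substitute these approximations in $g$. This adds at most $\epsilon$ to the error. Since $\lambda\delta/\epsilon\le1$ and $1/\epsilon\le1/\delta$, the quantities $W$, $R$ and $N$ are at most $(Md/\delta)^C$, and so is the size of the resulting network. \qed

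\section{Proofs of the characterizations}\label{app:char}

We use the following consequence of Theorem \ref{thm:lb} and Lemma \ref{lem:realize}.

\begin{lemma}\label{lem:hard}
Let $M\ge4$ and $\delta,\eta\in(0,1]$ with $\UU_\mu(M,\delta)\ge\eta$. There is a two-hidden-layer network $\tilde f$ of size at most $(d/(\delta\eta))^C$, bounded by one on $\BB$, such that every shallow network $g$ with $\norm{\tilde f-g}_\mu\le\sqrt\eta/4$ satisfies
$$
M\le\big(d\,\size(g)/(\delta\eta)\big)^C .
$$
\end{lemma}
\begin{proof}
Take $v=8d$. The events of Theorem \ref{thm:lb} and Lemma \ref{lem:realize} hold together with positive probability. Fix such an $f$, and let $\tilde f$ approximate it within $\sqrt\eta/4$. For $g$ as in the statement we have $\norm{f-g}_\mu^2\le\eta/4$, so \eqref{eq:lb} gives $V(g)\ge\frac\eta{24}\sqrt{M/p}$. We conclude by \eqref{eq:Vsize}, using \eqref{eq:volume} to bound $p$ and $\size(\tilde f)$.
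\end{proof}

\subsection{Proof of Theorem \ref{thm:measures}}

Assume (i), and let $M_d=Q_{\mu_d}(d^{-a},\eta)-1$. When $M_d\ge4$ we have $\UU_{\mu_d}(M_d,d^{-a})>\eta$, and we let $f_d$ be the network of Lemma \ref{lem:hard}. Otherwise we let $f_d=0$. If these networks were approximable within $\sqrt\eta/4$ at polynomial size, then $M_d$ would be polynomially bounded. This proves (ii).

A two-hidden-layer network of polynomial size is $\poly(d)$-Lipschitz, so (ii) implies (iii).

Finally, suppose that (i) fails. Let $f_d$ be $d^b$-Lipschitz and bounded by one, with $b\ge0$, and fix $\epsilon\in(0,1/2]$. Choose $a$ such that $d^{-a}\le\epsilon/(48d^b)$ for all $d\ge2$. Then $M=Q_{\mu_d}(d^{-a},\epsilon^2)\le\poly(d)$. Theorem \ref{thm:ub} gives a shallow network of size $\poly(d)$ with error at most $3\epsilon$ in $L^2(\mu_d)$. Hence (iii) fails. \qed

\subsection{Proof of Theorem \ref{thm:domains}}

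Assume (i). Let $f_d:Z_d\to\C$ be $b\lambda_d$-Lipschitz and bounded by one, with $b\ge1$. Fix $\epsilon\in(0,1/2]$ and let $\delta_d=\epsilon/(48b\lambda_d)$. Then $\NN(Z_d,\delta_d)\le\NN(K_d,\delta_d/2)\le\poly(d)$. Theorem \ref{thm:ub} applies on $Z_d$ with $E=\emptyset$, and gives uniform error $2\epsilon$ at polynomial size. This proves (ii), which contains (iii).

Suppose that (i) fails for some $\delta$, which we may take at most one. Let $Z_d$ be a maximal subset of $K_d$ with pairwise distances larger than $\delta/\lambda_d$. Then $|Z_d|\ge\NN(K_d,\delta/\lambda_d)$ is not polynomially bounded. Let $\mu_d$ be uniform on $Z_d$. A ball of radius $\delta/(2\lambda_d)$ contains at most one point of $Z_d$, so
$$
\UU_{\mu_d}\big(|Z_d|/2,\ \delta/(2\lambda_d)\big)\ge1/2 .
$$
Let $f_d$ be the network of Lemma \ref{lem:hard} when $|Z_d|\ge8$, and zero otherwise. These networks have polynomial size. They are not fixed-threshold approximable in $L^2(\mu_d)$, and hence not uniformly on $Z_d$. Being bounded by one, they are $(2\lambda_d/\delta)$-Lipschitz on $Z_d$. So (iii) fails. \qed

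\section{Proofs related to ReLU networks}\label{app:relu}

Let $\tilde h^{(\ell)}=(h^{(\ell)},1)$. Each coordinate of $z^{(\ell+1)}$ is then of the form $w^T\tilde h^{(\ell)}$, where $w$ is a standard Gaussian vector independent of the earlier layers and of the other coordinates. We use the Chernoff bound in the following form: $n$ independent trials, each of success probability at least $t$, yield at least $nt/2$ successes, except with probability $e^{-nt/8}$.

\subsection{Proof of Proposition \ref{prop:piecewise}}

By the last paragraph of section \ref{app:lbproof}, it is enough to show that $\psi=\exp(irz_1^{(L)})$ is $p$-decorrelated. Condition \eqref{eq:decor} is trivial when $I=\emptyset$, and otherwise it follows from the next lemma.

\begin{lemma}\label{lem:reludecor}
Assume \eqref{eq:nr}. Let $x_1,\dots,x_q\in\BB$, with $q\le p$, have at least one isolated index. Then for all signs $s_l$,
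$$
0\le\E\prod_{l=1}^q\psi(x_l)^{s_l}\le M^{-p/2}.
$$
\end{lemma}
\begin{proof}
Say that the index $1$ is isolated. Let $\Delta_\ell=|\sum_ls_l\tilde h^{(\ell)}(x_l)|$. The expectation equals $\E\exp(-r^2\Delta_{L-1}^2/2)$, so we need a lower bound on $\Delta_{L-1}$.

\emph{The first layer.} Let $\tau=\delta/(20p)$. For one unit with weights $(u,b)$, consider
$$
G(u,b)=\sum_ls_l(u^Tx_l+b)_+ .
$$
For $l\ne1$, the probability that $|u^T(x_l-x_1)|\le3\tau$ is at most $12\tau/(\delta\sqrt{2\pi})\le1/(4p)$. The probability that $|u^Tx_1|>2$ is at most $1/4$. So with probability at least $1/2$ none of these events occurs.

Fix such a $u$, and let $b_0=-u^Tx_1$. The function $G(u,\cdot)$ is affine on $[b_0-3\tau,b_0]$ and on $[b_0,b_0+3\tau]$, and its two slopes differ by one. On one of these intervals the slope has modulus at least $1/2$. There, $|G|\ge\tau/2$ on a set of length at least $\tau$. This set lies in $[-3,3]$, where the Gaussian density exceeds $1/250$. Hence $|G|\ge\tau/2$ with probability at least $\tau/500$. By the Chernoff bound, except with probability $e^{-n\tau/4000}$,
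$$
\Delta_1^2\ge\frac2n\cdot\frac{n\tau}{1000}\cdot\frac{\tau^2}4=\frac{\tau^3}{2000}.
$$

\emph{The next layers.} Condition on the first $\ell$ layers, and let $G(w)=\sum_ls_l(w^T\tilde h^{(\ell)}(x_l))_+$. Since $t_+-(-t)_+=t$, the difference $G(w)-G(-w)$ is a centered Gaussian variable of variance $\Delta_\ell^2$. Its modulus is at least $\Delta_\ell/2$ with probability at least $1/2$. By symmetry, $|G(w)|\ge\Delta_\ell/4$ with probability at least $1/4$. By the Chernoff bound, $\Delta_{\ell+1}^2\ge\Delta_\ell^2/64$, except with probability $e^{-n/32}$.

Altogether,
$$
\E\exp(-r^2\Delta_{L-1}^2/2)\le Le^{-n\tau/4000}+\exp\Big(-\frac{r^2\tau^3}{4000\cdot64^{L-2}}\Big).
$$
If the constant in \eqref{eq:nr} is large enough, each term is at most $M^{-p/2}/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:relu}}

Let $r$ be equal to its lower bound in \eqref{eq:nr}. Both $p$ and $r$ are at most a fixed power of $d\log M/\delta$, so the condition on $n$ in \eqref{eq:nr} holds if the exponent in $P$ is large. Write $z_j=z_j^{(L)}$ and $\gamma(x)=|\tilde h^{(L-1)}(x)|\ge1$. Let $\mathcal H$ be the $\sigma$-algebra generated by the first $L-1$ layers. Given $\mathcal H$, the pairs $(a_j,z_j)$ are independent and identically distributed, and $z_j(x)\sim N(0,\gamma(x)^2)$. By Jensen's inequality $\E|h^{(\ell)}(x)|^4\le6\,\E|\tilde h^{(\ell-1)}(x)|^4$, and therefore $\E\,\gamma(x)^4\le C_L$ for all $x\in\BB$.

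We test the error $F-g$ against the function
$$
\phi=\frac{\one_A}{\sqrt n}\sum_{j=1}^na_j\cos(rz_j).
$$
Each of the five estimates \eqref{eq:e1}--\eqref{eq:e5} below fails with probability at most $\zeta/5$.

\paragraph{The test function has small correlation with ridge sums.}
Since $\E\norm\phi_\mu^2\le1$, Markov's inequality gives
\begin{equation}\label{eq:e1}
\norm\phi_\mu\le\sqrt{5/\zeta}.
\end{equation}
Fix a half-space $H$, and let $X_j=\int_{A\cap H}\cos(rz_j)\,d\mu$. Lemmas \ref{lem:moment} and \ref{lem:reludecor} give $\E|X_j|^p\le(3\sqrt{p/M})^p$. Given the $X_j$, the variable $\langle\phi,\one_H\rangle$ is a centered Gaussian of variance $n^{-1}\sum_jX_j^2$. By Jensen's inequality,
$$
\E|\langle\phi,\one_H\rangle|^p\le p^{p/2}\,\E|X_1|^p\le(3p/\sqrt M)^p .
$$
Take a family of at most $M^{8d}$ half-spaces which is $1/M$-dense in $L^1(\mu)$. Except with probability $M^{8d}e^{-p}\le1/M\le\zeta/5$, all its members satisfy
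\begin{equation}\label{eq:e2}
|\langle\phi,\one_H\rangle|\le3ep/\sqrt M .
\end{equation}
For indicators, a distance $1/M$ in $L^1(\mu)$ is a distance $M^{-1/2}$ in $L^2(\mu)$. By \eqref{eq:e1}, \eqref{eq:e2} and Lemma \ref{lem:halfspaces}, every ridge sum with $V(g)\le\sqrt M/P$ satisfies
\begin{equation}\label{eq:small}
|\langle\phi,g\rangle|\le\big(3ep+\sqrt{5/\zeta}\big)/P .
\end{equation}

\paragraph{The test function correlates with $F$.}
Let $c_{jk}=\int_A(z_j)_+\cos(rz_k)\,d\mu$. Then $\langle\phi,F\rangle=\sqrt2\,(D+D')$, where
$$
D=\frac1n\sum_ja_j^2c_{jj},\qquad D'=\frac1n\sum_{j\ne k}a_ja_kc_{jk}.
$$
Let $\Gamma=\norm\gamma_\mu$. By Markov's inequality,
\begin{equation}\label{eq:e3}
\Gamma\le C_L/\sqrt\zeta .
\end{equation}
For a standard Gaussian variable $\xi$, two integrations by parts and the Riemann--Lebesgue lemma give $t^2\,\E[\xi_+\cos(t\xi)]\to-1/\sqrt{2\pi}$ as $t\to\infty$. Enlarging the constant in \eqref{eq:nr} if needed, we have $\E[\xi_+\cos(t\xi)]\le-1/(4t^2)$ for all $t\ge r$. Using $\gamma\ge1$, the Cauchy--Schwarz inequality and Lemma \ref{lem:light}, we get
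$$
\E[D\mid\mathcal H]\le-\frac1{4r^2}\int_A\frac{d\mu}\gamma\le-\frac{\mu(A)^2}{4r^2\int_A\gamma\,d\mu}\le-\frac{\eta^2}{4r^2\Gamma}.
$$
Also $\mathrm{Var}(D\mid\mathcal H)\le3\,\E[c_{11}^2\mid\mathcal H]/n\le3\Gamma^2/(2n)$. By Chebyshev's inequality,
\begin{equation}\label{eq:e4}
D\le-\frac{\eta^2}{4r^2\Gamma}+\frac{3\Gamma}{\sqrt{n\zeta}} .
\end{equation}

For the remaining term, integrating over $a$ gives $\E[D'^2]\le2\,\E[c_{12}^2]$. Let
$$
\Theta(x,y)=\E\big[\cos(rz_2(x))\cos(rz_2(y))\mid\mathcal H\big]=\frac12\sum_\pm\exp\Big(-\frac{r^2}2\big|\tilde h^{(L-1)}(x)\pm\tilde h^{(L-1)}(y)\big|^2\Big),
$$
which lies in $[0,1]$. Since $z_1$ and $z_2$ are independent given $\mathcal H$,
$$
\E[c_{12}^2]\le\iint_{A\times A}\E\big[\gamma(x)\gamma(y)\Theta(x,y)\big]\,d\mu\,d\mu\le C_L\iint_{A\times A}\sqrt{\E\,\Theta(x,y)}\,d\mu\,d\mu .
$$
If $|x-y|>\delta/2$, then $\E\,\Theta(x,y)\le M^{-p/2}\le M^{-2}$ by Lemma \ref{lem:reludecor}. The other pairs in $A\times A$ have total mass at most $1/M$. Hence $\E[D'^2]\le C_L/M$, and by Markov's inequality
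\begin{equation}\label{eq:e5}
|D'|\le C_L/\sqrt{M\zeta}.
\end{equation}

\paragraph{Conclusion.}
With probability at least $1-\zeta$ all five estimates hold, and then
$$
|\langle\phi,F\rangle|\ge\frac{c_L\eta^2\sqrt\zeta}{r^2}-\frac{C_L}{\zeta\sqrt n}-\frac{C_L}{\sqrt{M\zeta}} .
$$
Recall that $n\ge P$ and $M\ge P^2$. If the exponent in $P$ is large enough, the last two terms and the right-hand side of \eqref{eq:small} add up to at most half of the first term. For every $g$ with $V(g)\le\sqrt M/P$ we then have
$$
\norm{F-g}_\mu\ge\frac{|\langle\phi,F-g\rangle|}{\norm\phi_\mu}\ge\frac{c_L\eta^2\zeta}{r^2}\ge\frac1P ,
$$
as claimed. \qed

\subsection{Proof of Corollary \ref{cor:law}}

Assume (i). A ReLU network $f$ with $L$ hidden layers is $R$-Lipschitz and bounded by $R$ on $\BB$, with $R=(d\,\size(f))^{C_L}$. Apply Theorem \ref{thm:ub} to $f/R$, with $\lambda=1$, accuracy $\epsilon'=\epsilon/(3R)$, radius $\delta=\epsilon'^2/48$ and $M=Q_{\mu_d}(\delta,\delta)$. The error in $L^2(\mu_d)$ is at most $2\epsilon'+\sqrt\delta\le3\epsilon'$. Multiplying the output by $R$ proves (ii).

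The network $F$ has size at most $(dn)^{C_L}$ with probability at least $1/2$. So (ii) implies (iii).

Assume (iii), fix $d$ and $\delta$, and let $M=Q_{\mu_d}(\delta,\delta)-1$. We may assume $M\ge4$, so that $\UU_{\mu_d}(M,\delta)>\delta$. Let $P$ be as in Theorem \ref{thm:relu}, with $\eta=\delta$ and $\zeta=1/200$. By \eqref{eq:volume} we have $P\le(d/\delta)^{C_L}$, so we may also assume $M\ge P^2$. Take $n=\lceil P\rceil$ and $\epsilon=1/(2P)$. With positive probability, the events in (iii) and in Theorem \ref{thm:relu} both occur. The network $g$ provided by (iii) must then satisfy
$$
\frac{\sqrt M}P<V(g)\le C\sqrt d\,(dn/\epsilon)^{3\beta}.
$$
This bounds $M$ by a power of $d/\delta$ which depends only on $L$, $\sigma$ and $\beta$, and proves (i). \qed

\end{document}
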